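# On Random Multiple-Ratio Hyperbolic 0–1 Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cardinality constrained sums of $m$ ratios in $n$ binary variables. The coefficients are independent real numbers, uniform on a fixed positive interval, and the cardinality lies between $\delta n$ and $(1-\delta)n$. For every $m$ up to a small constant times $n^2$, we give an exact algorithm whose expected number of arithmetic operations is polynomial. If $m$ also exceeds a constant, the expected number of local optima under swaps is bounded, and all of them agree outside a set of variables of bounded expected size. In the same range, branch and bound with separately convexified ratios needs $2^{\Omega(n)}$ nodes with high probability if it branches on the original variables. With arbitrary branching and $m\ge\ln^4n$, it needs $2^{\Omega(\sqrt m)}$ nodes with probability arbitrarily close to one.

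**Key words:** fractional 0–1 programming, multiple-ratio, average-case complexity, local search, linearization, branch and bound

## 1. Introduction

The *cardinality constrained multiple-ratio hyperbolic 0–1 programming problem* is

$$f^*=\max_{x\in\mathcal X}f(x),\qquad f(x)=\sum_{j=1}^m\frac{a_{j0}+\sum_{i=1}^na_{ji}x_i}{b_{j0}+\sum_{i=1}^nb_{ji}x_i},\tag{1}$$

where $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=p\}$. Its applications include facility location and assortment planning [4, 18]. A *swap* exchanges a one and a zero of $x$. A point that no swap improves is a *discrete local maximizer (dlm)*.

Exact methods for (1) usually reformulate each ratio separately and then apply branch and bound. The reformulations may be linear [11, 16, 18, 20] or conic [13, 17], or may be derived from the Boolean quadric polytope [10].

Prokopyev, Meneses, Oliveira and Pardalos [16] proved that optimizing a sum of two ratios is NP-hard, as is verifying that a given point is optimal. Their experiments pointed the other way. On random instances with positive coefficients, a heuristic based on swaps found the optimum within 0.06 seconds, while a linearization took up to 683 seconds. This raises a basic question: are typical instances hard, or are they hard only for these formulations?

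We answer it for problems with many ratios. Fix $\kappa>1$ and $0<\delta\le1/2$, and let $\delta n\le p\le(1-\delta)n$. In a *random instance*, the numbers $a_{ji},b_{ji}$ with $i\ge1$ are independent and uniform on the real interval $[1,\kappa]$. The numbers $a_{j0},b_{j0}\in[1,\kappa]$ are fixed arbitrarily. There is a constant $m_0=m_0(\kappa,\delta)$ such that the following statements hold for $m\le n^2/m_0$.

(a) Problem (1) can be solved exactly with an expected number of arithmetic operations polynomial in $n$. The exponent does not depend on $m$ (Theorem 1).

(b) If $m\ge m_0$, the expected number of dlms is bounded by a constant. The number of variables on which they disagree has an exponential tail (Theorem 2).

(c) If $m\ge m_0$, then with high probability every branch and bound method that relaxes the ratios separately and branches on the $x_i$ needs $2^{\Omega(n)}$ nodes. This holds even if it uses the exact convex hull of every ratio at every node (Theorem 3).

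(d) If $m\ge\ln^4n$, such a method needs $2^{\Omega(\sqrt m)}$ nodes under arbitrary branching, with probability arbitrarily close to one (Theorem 4).

These results are asymptotic. The experiments mentioned above, with two ratios and integer data, are their motivation rather than a special case.

The closest earlier results concern a fixed number of linear forms. Random knapsack problems are solvable in expected polynomial time [2], and random binary programs with a fixed number of constraints have small branch and bound trees [7]. The bounds of Brunsch and Röglin [5] on Pareto sets imply (a) for fixed $m$, with an exponent proportional to $m$. We use them when $m<m_0$. To our knowledge, no polynomial bound was known for growing $m$. Lower bounds on branch and bound for linear integer programs appear in [6, 8, 9], and the weakness of term-by-term relaxations of random bilinear functions is studied in [3].

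Two ideas in our proofs are borrowed. One is the reduction to a *core* of variables with small reduced costs [1, 2]. The other is the removal of a few columns to gain independence, as in the cavity method [14]. The difficulty here is that the reduced costs depend on the solution through all $m$ ratios.

Section 2 establishes the structure of random instances. Section 3 treats exact solution and local search. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Random cardinality constrained problems

We use five constants, chosen in this order: large $K\ge1$ and $L\ge1$, small $\varepsilon>0$, and large $u_0$ and $m_0$. All depend only on $\kappa$ and $\delta$, as do the constants in the theorems. Elsewhere, $c$ and $C$ are positive constants that do not depend on these five. Constants in $O(\cdot)$ may depend on $K$ and $L$, but not on $\varepsilon,u_0,m_0$.

Unless stated otherwise, we assume

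$$m_0\le m\le n^2/m_0.\tag{2}$$

In particular, $n\ge m_0$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Ties are always broken by a fixed order.

Two standard estimates will be needed [19, Sections 2.8 and 4.4].

**(P1)** An $r\times t$ matrix with independent centered entries bounded by $\kappa$ has norm at most $C(\sqrt r+\sqrt t+s)$ with probability at least $1-2e^{-s^2}$.

**(P2)** Let $Y_j$ be at most $m$ independent symmetric $v\times v$ matrices. Suppose that $d^TY_jd$ is centered and has sub-exponential norm at most $C$ for every unit vector $d$. Then Bernstein's inequality and a net argument give
$$\mathbb P\Big(\big\|m^{-1/2}\textstyle\sum_jY_j\big\|>s\Big)\le2\cdot9^v\exp\big(-c\min\{s^2,s\sqrt m\}\big).$$

### 2.1. Quadratic expansion

Put $\nu=(1+\kappa)/2$, $\alpha_{ji}=a_{ji}-\nu$ and $\beta_{ji}=b_{ji}-\nu$. Let $W$ be the $2m\times n$ matrix with rows $\alpha_j,\beta_j$. On $Z=\{z\in[0,1]^n:\sum_i z_i\le p\}$, define

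$$A_j(z)=a_{j0}+p\nu+\alpha_j\cdot z,\qquad B_j(z)=b_{j0}+p\nu+\beta_j\cdot z,$$
$$r_j=A_j/B_j,\qquad F=\frac n{\sqrt m}\sum_jr_j.$$

Both $A_j$ and $B_j$ lie in $[p+1,\kappa(p+1)]$, so $1/\kappa\le r_j\le\kappa$. On $\mathcal X$ we have $F=nf/\sqrt m$. If $z_i=0$, then $F(z)$ does not depend on column $i$ of $W$.

With $\gamma_j=\alpha_j-r_j\beta_j$, differentiation gives

$$Dr_j[d]=\frac{\gamma_j\cdot d}{B_j},\qquad D^2r_j[d,d']=-\frac{(\gamma_j\cdot d)(\beta_j\cdot d')+(\gamma_j\cdot d')(\beta_j\cdot d)}{B_j^2}.\tag{3}$$

The third derivative is the sum of $2(\gamma_j\cdot d)(\beta_j\cdot d')(\beta_j\cdot d'')/B_j^3$ over the three cyclic shifts of $(d,d',d'')$.

Let $\mathcal G$ be the event $\|W\|^2\le C(m+n)$, with $C$ chosen by (P1) so that $\mathbb P(\mathcal G)\ge1-2e^{-2n}$. Let $H(z)$ be the Hessian of $F$. By (2), $(m+n)/(n\sqrt m)\le2/\sqrt{m_0}$. For large $m_0$, the Cauchy–Schwarz inequality therefore gives, on $\mathcal G$ and throughout $Z$,

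$$\|H\|\le\varepsilon^2,\qquad |D^3F[d,d',d'']|\le\frac{\varepsilon^2}n\,\|d\|\,\|d'\|\,\|d''\|_1.\tag{4}$$

Define the *score* of variable $i$ by
$$h_i(z)=\partial_iF(z)+(\tfrac12-z_i)H_{ii}(z).$$
Let $M(z)$ be $H(z)$ with its diagonal set to zero. We write $M_V$ for its principal submatrix on $V$.

**Lemma 1** *Assume $\mathcal G$. Let $x,y\in Z$ be binary points that differ in $k$ coordinates, and let $d=y-x$. Then:*

*(i) $|F(y)-F(x)-h(x)\cdot d-\frac12d^TM(x)d|\le\varepsilon^2k^2/n$;*

*(ii) $|h_i(y)-h_i(x)-(M(x)d)_i|\le\varepsilon^2k/n$ for every $i$;*

*(iii) every row of $M(y)-M(x)$ has norm at most $\varepsilon^2\sqrt k/n$.*

**Proof.** Part (i) follows from Taylor's formula, (4) and $d_i^2=(1-2x_i)d_i$. The expression in (ii) equals
$$\big[\partial_iF(y)-\partial_iF(x)-(H(x)d)_i\big]+(\tfrac12-y_i)\big[H_{ii}(y)-H_{ii}(x)\big].$$
By (4), each term is at most $\varepsilon^2k/(2n)$ in absolute value. For (iii), integrate (4) along the segment, with $d''$ equal to the unit vector $e_i$. □

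**Lemma 2** *Let $y\in Z$ satisfy $y_i=0$ and be determined by the columns other than $i$. Condition on those columns.*

*(i) Condition also on all $\beta_{ji}$ and on at most $\lceil m/2\rceil$ of the $\alpha_{ji}$. Then $h_i(y)$ has density at most $C_0=C_0(\kappa,\delta)$.*

*(ii) Without this additional conditioning, the density of $h_i(y)$ is bounded below by a positive constant on any fixed bounded interval, for all large $m$.*

**Proof.** By (3),
$$h_i(y)=\sum_j\omega_j\alpha_{ji}-\sum_j\omega_jr_j\beta_{ji},\qquad \omega_j=\frac n{\sqrt m}\Big(\frac1{B_j}-\frac{\beta_{ji}}{B_j^2}\Big)\in\Big[\frac c{\sqrt m},\frac C{\sqrt m}\Big].$$
A sum of independent centered uniform variables has an even log-concave density. This density is at most the reciprocal of the standard deviation [12, Lemma 5.5], which proves (i).

The second sum has bounded second moment because $m\le n^2$. It is therefore at most $C$ in absolute value with probability at least $1/2$. Given the $\beta_{ji}$, the density of the first sum at $s$ is at least its mass on $[|s|,|s|+1]$. The Berry–Esseen theorem bounds this mass below for bounded $s$. □

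### 2.2. Regular instances

Call $x\in\mathcal X$ *stable* if no swap increases $F$ by more than $\varepsilon/n$. Every dlm is stable. For a stable $x$, write $h=h(x)$ and $M=M(x)$.

Sort the indices by decreasing score, and let $\ell$ be the index in position $p+1$. Define
$$\lambda=h_\ell,\qquad \mu_i=|h_i-\lambda|,\qquad S(V)=\sum_{i\in V}\mu_i.$$
The numbers $\mu_i$ play the role of reduced costs. Let $E$ be the set on which $x$ differs from the indicator of the first $p$ indices. If $x+d$ is binary and $d$ has support $D$, then

$$\sum_i(h_i-\lambda)d_i=-S(D\setminus E)+S(D\cap E)\le-S(D)+2S(E).\tag{5}$$

For $u\ge1$, call $x$ *$u$-regular* if, whenever $w\ge u$ and $S(V)\le w^2/n$,

$$|V|\le Kw,\qquad \|M_V\|\le\varepsilon w/n,\qquad \|M_V\|_F\le Lw/n.\tag{6}$$

Thus the variables with small reduced costs are few and interact weakly. In particular, (6) holds with
$$w=\sigma(V):=\max\{u,\sqrt{nS(V)}\}.$$

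An *instance* is $u$-regular if $\mathcal G$ holds and all its stable points are $u$-regular. This property is preserved when $u$ increases. On $\mathcal G$ it holds for all sufficiently large $u$.

**Lemma 3** *Assume $\mathcal G$, and let $x$ be stable and $u$-regular.*

*(i) $S(E)=O(\varepsilon)u^2/n$, and $\mu_i\le3\varepsilon u/n$ for $i\in E$.*

*(ii) Suppose $S(T)\le u^2/n$, and obtain $x'$ from $x$ by setting the coordinates in $T$ to zero. Let $y$ be binary, with $y_T=0$, $\sum_i y_i=\sum_i x'_i$ and $F(y)\ge F(x')$. Then the support $D$ of $y-x'$ satisfies $S(D\cup T)\le2u^2/n$.*

**Proof.** (i) Put $w=\sigma(E)$, and partition $E$ into swaps $\{i,i'\}$. Stability and Lemma 1(i) give
$$\mu_i+\mu_{i'}\le|M_{ii'}|+2\varepsilon/n\le3\varepsilon w/n.$$
Summing gives $S(E)=O(\varepsilon)w^2/n<w^2/n$. Hence $w=u$, and both claims follow.

(ii) Put $w=\sigma(D\cup T)$, and expand $F(y)$ and $F(x')$ at $x$. By (6), the quadratic terms and the remainders are $O(\varepsilon)w^2/n$. The vector $d=y-x'$ has sum zero, and $x+d$ is binary. So (5) and (i) give
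$$0\le F(y)-F(x')\le-S(D)+O(\varepsilon)w^2/n.$$
It follows that $w^2\le u^2+O(\varepsilon)w^2$, and hence $w^2\le2u^2$. □

The next result is the main probabilistic step. Its bound depends on neither $n$ nor $m$.

**Proposition 1** *For $u\ge u_0$, the probability that the instance is $2u$-regular but not $u$-regular is at most $e^{-2Ku}$.*

**Proof.** On this event there are a stable $x$ and a set $V$, with $S(V)\le4u^2/n$ and $|V|\le2Ku$, such that

$$|V|>Ku,\quad\text{or}\quad\|M_V\|>\varepsilon u/n,\quad\text{or}\quad\|M_V\|_F>Lu/n.\tag{7}$$

Since $\mu_\ell=0$, we may assume $\ell\in V$. Put $T=V\setminus\{\ell\}$, $t=|T|$ and $q=\sum_{i\in T}x_i$.

*Step 1: removing the columns in $T$.* Let $y$ maximize $F$ over binary points with $y_T=0$ and $\sum_i y_i=p-q$. For given $T$ and $q$, this point is determined by the columns outside $T$.

By Lemma 3(ii), applied with $2u$, the set $N=V\cup\operatorname{supp}(y-x)$ has $S(N)\le8u^2/n$. Thus $|N|\le3Ku$ and $\|M_N\|\le3\varepsilon u/n$.

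Let $\Delta=h(y)-h(x)$. Lemma 1(ii) gives $\|\Delta_V\|=O(\varepsilon)u^{3/2}/n$, so

$$\sum_{i\in T}|\Delta_i|=O(\varepsilon)u^2/n,\qquad|\Delta_\ell|\le u^{3/2}/n.\tag{8}$$

Lemma 1(iii) gives $\|M_V(y)-M_V\|_F\le3K\varepsilon^2u/n\le\varepsilon u/(2n)$. Hence (7) implies

$$t>Ku-1,\quad\text{or}\quad\|M_V(y)\|>\frac{\varepsilon u}{2n},\quad\text{or}\quad\|M_V(y)\|_F>\frac{Lu}{2n}.\tag{9}$$

*Step 2: locating $\ell$ and $\lambda$ from $y$.* Let $Q$ consist of the indices $i\notin T$ with
$$(h_i-\lambda)\,(h_i(y)-h_\ell(y))\le0.$$
For these indices, $\mu_i\le|\Delta_i|+|\Delta_\ell|$. Put $w=\max\{2u,\sqrt{nS(Q\cup N)}\}$. Lemma 1(ii) and (6) give $\sum_{i\in Q}|\Delta_i|=O(\varepsilon)w^2/n$. Therefore
$$w^2\le8u^2+O(\varepsilon)w^2+Kwu^{3/2}.$$
It follows that $|Q|\le Kw=O(u^{3/2})$, and so $|Q|+t\le u^2$ for $u\ge u_0$.

Sort the indices outside $T$ by their scores at $y$. An index outside $Q\cup T$ precedes $\ell$ at $y$ exactly when it does so at $x$. Hence the number $p'$ of predecessors of $\ell$ satisfies $|p'-p|\le u^2$.

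By (8), there is an integer $s$ with $|s|\le u^2$ such that $\lambda'=h_\ell(y)+s/n$ is within $1/n$ of $\lambda$. Then

$$\sum_{i\in T}|h_i(y)-\lambda'|\le\frac{4u^2+O(\varepsilon)u^2+2Ku}n\le\frac{5u^2}n.\tag{10}$$

*Step 3: estimates for a fixed tuple.* Fix $(T,q,p',s)$ in the ranges above, and condition on the columns outside $T$. This fixes $y$, $\ell$ and $\lambda'$, whenever they exist. We bound the probability that (9) and (10) both hold.

Split the ratios into two halves. Given the entries in either half and all the $\beta_{ji}$, the scores $h_i(y)$, $i\in T$, are independent. By Lemma 2 their densities are at most $C_0$. The volume of an $\ell_1$-ball then bounds the conditional probability of (10) by

$$(10C_0u^2/n)^t/t!.\tag{11}$$

We now fix $C_1=\sqrt{10C_0}$ and $K=e^3C_1+1$.

Let $Y$ be the contribution of one half to $nM_V(y)$. By (3), $Y=m^{-1/2}\sum_jY_j$, where $Y_j$ is a bounded multiple of the off-diagonal part of $(\gamma_j\beta_j^T+\beta_j\gamma_j^T)_V$. Each $Y_j$ is centered, since only one index of $V$ lies outside $T$.

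For a unit vector $d$, the form $d^TY_jd$ is a product of two sub-Gaussian variables of bounded norm, plus a bounded term. Thus (P2) applies with $v\le2Ku$. For large $u_0$ and $m_0$ it gives
$$\mathbb P(\|Y\|>\varepsilon u/4)\le2e^{-5Ku}.$$

We claim that also $\mathbb P(\|Y\|_F>Lu/4)\le2e^{-5Ku}$ if $L$ is large in terms of $K$. There are two cases.

- If $u\le m$, then (P2) gives $\|Y\|=O(\sqrt u)$ with the required probability. Now use $\|Y\|_F\le\sqrt{|V|}\,\|Y\|$.
- If $u>m$, let $W_V$ consist of the columns of $W$ in $V$. Then $\|Y\|_F\le Cm^{-1/2}\|W_V\|_F\|W_V\|\le C\sqrt{|V|}\,\|W_V\|$. By (P1), $\|W_V\|\le\|W_T\|+C\sqrt m=O(\sqrt u)$ with the required probability.

The implied constants here do not involve $L$, so this fixes $L$.

If one of the norm inequalities in (9) holds, then one of these two unlikely events occurs for one of the halves. The bound (11) remains valid given that half. So (10) and a norm inequality in (9) hold together with probability at most $8e^{-5Ku}$ times (11).

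*Step 4: summation.* The sum of (11) over all $T$ of size $t$ is at most $\pi_t=(C_1u)^{2t}/(t!)^2$. We have
$$\sum_t\pi_t\le e^{2C_1u}\le e^{Ku},\qquad \pi_t\le(eC_1u/t)^{2t}\le e^{-4t}\quad\text{for }t>Ku-1.$$
There are $O(u^5)$ choices of $(q,p',s)$. The total probability is therefore $O(u^5e^{-4Ku})$, which is at most $e^{-2Ku}$ for $u\ge u_0$. □

On $\mathcal G$, let $u^*$ be the least of $u_0,2u_0,4u_0,\dots$ for which the instance is regular. Proposition 1 gives

$$\mathbb P(\mathcal G,\ u^*=u)\le e^{-Ku}\qquad(u>u_0).\tag{12}$$

## 3. Complexity issues

### 3.1. Global verification

Given a stable point, the following procedure lists all dlms that are at least as good. Its correctness requires only $\mathcal G$, which can be checked by a positive semidefiniteness test. Regularity affects only its running time.

Let $\bar\mu=\max_{i\in E}\mu_i$, with $\bar\mu=0$ if $E$ is empty. Let $M_{iU}$ be row $i$ of $M$ restricted to $U$.

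**Algorithm 1: Variable fixing**

1. Set $U=\{1,\dots,n\}$.
2. Compute a number $\rho$ between $\|M_U\|+\varepsilon|U|/n$ and twice that value. Set $\bar S=2S(E)+\rho|U|$.
3. By sorting, find the largest size $\bar k$ of a set $D\subseteq U$ with $S(D)\le\bar S$.
4. Delete from $U$, simultaneously, all indices that violate
$$\mu_i\le\sqrt{\bar k}\,\|M_{iU}\|+6\rho+\bar\mu.\tag{13}$$
If any index was deleted, return to step 2.
5. List all $D\subseteq U$ with $S(D)\le\bar S$.

There are at most $n+1$ rounds, each taking polynomial time. The family in step 5 is closed under taking subsets, so it can be listed in polynomial time per member.

**Proposition 2** *Assume $\mathcal G$, and let $x$ be stable.*

*(i) The list contains $\operatorname{supp}(y-x)$ for every dlm $y$ with $f(y)\ge f(x)$.*

*(ii) If $x$ is $u$-regular, then the final set $U$ has size $O(u)$, and the list has at most $2^{1.1Ku}$ members.*

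**Proof.** (i) Let $d=y-x\ne0$ have support $D$ of size $k$, and suppose that $D\subseteq U$ at the start of a round. Lemma 1(i) and (5) give $0\le-S(D)+2S(E)+\rho k$. Hence $S(D)\le\bar S$ and $k\le\bar k$. It remains to show that no index of $D$ is deleted.

For $i\in D$, put $s_i=-d_i(h_i-\lambda)$. This equals $\mu_i$ outside $E$, and it is always at least $-\bar\mu$.

Take $i,i'$ with $d_i=1$ and $d_{i'}=-1$. Undoing this swap does not improve $y$. By Lemma 1(i) at $y$ and Lemma 1(iii),
$$h_i(y)-h_{i'}(y)\ge-|M_{ii'}(y)|-\varepsilon/n\ge-2\rho.$$
Lemma 1(ii) now gives the symmetric inequality
$$s_i+s_{i'}\le|(Md)_i|+|(Md)_{i'}|+4\rho.$$

We have $\|(Md)_D\|^2\le\rho^2k$, and $d$ has $k/2$ entries of each sign. So every $i\in D$ has a partner $i'$ of opposite sign with $|(Md)_{i'}|\le\sqrt2\rho$. Also, $|(Md)_i|\le\sqrt{\bar k}\,\|M_{iU}\|$. This proves (13) for $i\in D\setminus E$. For $i\in E$ it is immediate.

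(ii) Put $w=\sigma(U)$ for the final set $U$. By (6) and Lemma 3,
$$\rho+\bar\mu=O(\varepsilon)w/n,\qquad\bar S=O(\varepsilon)w^2/n,\qquad\bar k\le K\max\{u,O(\sqrt\varepsilon)w\}.$$
Summing (13) over $U$ and using the Cauchy–Schwarz inequality gives
$$S(U)\le\sqrt{\bar k|U|}\,\|M_U\|_F+O(\varepsilon)\frac{w^2}n\le\Big(KL\sqrt{\max\{u/w,O(\sqrt\varepsilon)\}}+O(\varepsilon)\Big)\frac{w^2}n.$$
If $w>4K^2L^2u$, this contradicts $S(U)=w^2/n$ for small $\varepsilon$. Hence $w=O(u)$, $|U|=O(u)$ and $\bar S=O(\varepsilon)u^2/n$.

At most $Ku$ indices have $\mu_i\le u/(2Kn)$, since $\lfloor Ku\rfloor+1$ such indices would violate (6). A listed set contains at most $2Kn\bar S/u=O(\varepsilon)u$ other indices. For small $\varepsilon$, these can be chosen from $U$ in at most $2^{Ku/10}$ ways. □

### 3.2. Complexity of exact solution

Arithmetic operations, square roots and comparisons of real numbers are counted at unit cost.

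**Theorem 1** *For fixed $\kappa$ and $\delta$, there is an algorithm that always returns a global maximizer of a random instance of (1). For $1\le m\le n^2/m_0$, its expected number of operations is at most $Cn^C$.*

**Proof.** First let $m\ge m_0$. If $\mathcal G$ fails, enumerate $\mathcal X$. This case has probability at most $2e^{-2n}$, so its expected cost is polynomial.

Otherwise, start at any feasible point and make swaps that increase $F$ by more than $\varepsilon/n$. Since $0\le F\le\kappa n\sqrt m$, a stable point $x$ is reached after polynomially many swaps.

Run Algorithm 1, and return the best feasible point obtained from $x$ by flipping a listed set. A global maximizer is a dlm, so the answer is correct by Proposition 2(i). By Proposition 2(ii), (12) and $2^{1.1}<e$, the expected length of the list is bounded by a constant.

Now let $m<m_0$. Some maximizer of $f$ is Pareto-optimal for maximizing the $m$ numerators and minimizing the $m$ denominators. Let $\mathcal P_{t,q}$ be the Pareto set for the first $t$ variables with cardinality $q$. As in [15], it is obtained by extending the members of $\mathcal P_{t-1,q}$ and $\mathcal P_{t-1,q-1}$ and deleting dominated points. The cost is quadratic in the sizes of these sets, up to a polynomial factor.

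Brunsch and Röglin [5, Theorem 4] consider any subset of $\{0,1\}^n$ and a fixed number $d$ of linear objectives. The coefficients are independent, with quasiconcave densities on $[-1,1]$ bounded by $\phi$. They prove that the number of Pareto optima has second moment $O(n^{4d}\phi^{2d})$. After scaling, this applies with $d=2m<2m_0$. □

### 3.3. Complexity of local search

The same estimates describe all local optima at once.

**Theorem 2** *For a random instance with $m_0\le m\le n^2/m_0$, the expected number of dlms is at most $C$. For every $s\ge0$, with probability at least $1-Ce^{-cs}$, all dlms agree outside a set of at most $s$ variables.*

**Proof.** On $\mathcal G$, apply Proposition 2 to a dlm of least value. There are at most $2^{1.1Ku^*}$ dlms, and they agree outside a set of size $O(u^*)$. Off $\mathcal G$, use the trivial bounds $2^n$ and $n$. Both claims follow from (12) and $\mathbb P(\mathcal G)\ge1-2e^{-2n}$. □

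Thus, in this range and with probability at least $1-Ce^{-cs}$, local search by swaps ends within Hamming distance $s$ of the global maximizer. This holds for every starting point and every pivoting rule. It also holds for every run of the heuristic in [16] whose improvement phase is continued to a dlm.

## 4. Linearization techniques

We now show that the same instances are hard for methods that relax the ratios separately. For $X\subseteq\mathcal X$, define
$$R(X)=\max\Big\{\sum_j\mathbb E_{\theta_j}r_j:\ \theta_1,\dots,\theta_m\text{ are distributions on }X\text{ with a common mean}\Big\},$$
and put $R(\emptyset)=-\infty$. This is the bound obtained by replacing each ratio with its concave envelope over $X$. A *separate-ratio certificate* is a cover of $\mathcal X$ by sets $X$ with $R(X)\le f^*$.

To connect this with branch and bound, suppose that ratio $j$ has its own vector $v_j$ of auxiliary variables. Each $x\in\mathcal X$ has a lift $(x,v_1(x),\dots,v_m(x))$. The objective is a sum of affine functions of $(x,v_j)$, which equal $r_j(x)$ on lifts. The relaxation at each leaf consists of constraints $(x,v_j)\in\mathcal C_j$, with convex sets $\mathcal C_j$ that may depend on the leaf.

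Let $X$ be the set of points whose lifts satisfy the constraints of a leaf. Averaging the $j$th part of the lifts with respect to $\theta_j$ gives a feasible point of its relaxation. So the bound at the leaf is at least $R(X)$. A completed tree therefore yields a separate-ratio certificate with one set per leaf.

This description covers the linearizations of [11, 16, 18, 20], the conic formulations of [13, 17], and the $k$-term relaxations of [10]. It allows additional integer variables, and any locally valid cuts that involve $x$ and one $v_j$. It does not cover variables or cuts that link the auxiliary variables of different ratios.

### 4.1. Branching on the original variables

**Theorem 3** *Consider a random instance with $m_0\le m\le n^2/m_0$. With probability $1-o(1)$ as $n\to\infty$, every set $X\subseteq\mathcal X$ obtained by fixing at most $cn$ variables satisfies $R(X)\ge(1+c)f^*$. Consequently, every tree of the above kind that branches on the $x_i$ has at least $2^{cn}$ leaves.*

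**Proof.** Fix $\lfloor\delta n/2\rfloor$ disjoint pairs of indices. On each pair, let $d^j$ equal $1$ at the index with the larger $b_{ji}$ and $-1$ at the other. Let $d^j$ vanish elsewhere. By Hoeffding's inequality, with probability $1-o(1)$, all $j$ satisfy
$$\beta_j\cdot d^j\ge c_1n,\qquad|\alpha_j\cdot d^j|\le n^{2/3},$$
where $c_1>0$ is a constant. Assume this and $\mathcal G$.

Now fix at most $cn$ variables. Discard the pairs that contain them, and set every $d^j$ to zero on those pairs. For small $c$ and large $n$ we still have $\beta_j\cdot d^j\ge c_1n/2$ and $|\alpha_j\cdot d^j|\le c_1n/(4\kappa)$. By (3), $D^2r_j[d^j,d^j]\ge c_2$ throughout $Z$, for a constant $c_2>0$.

Choose a point $z$ with sum $p$ that respects the fixed variables, equals $1/2$ on the remaining pairs, and is binary elsewhere. This is possible for $c\le\delta/2$. The points $z\pm d^j/2$ lie in $X$ and have mean $z$. Hence
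$$R(X)\ge\sum_jr_j(z)+c_2m/8.$$

For every $z'\in Z$, (3) gives
$$\Big|\sum_j\big(r_j(z')-r_j(0)\big)\Big|\le\frac{C\sqrt m}n\|Wz'\|\le Cm\sqrt{\frac1n+\frac1m}.$$
Apply this to $z$ and to a global maximizer. For large $m_0$ we obtain $R(X)\ge f^*+c_2m/16$, and $f^*\le\kappa m$. Thus no node of depth at most $cn$ can be a leaf. □

### 4.2. Arbitrary branching

For general branching we need many nearly optimal points. The next lemma supplies them by showing that the scores near position $p$ are close together.

**Lemma 4** *Let $\ln^4n\le m\le n^2/m_0$, $1\le k\le\delta n/2$ and $n\to\infty$. Let $h_{(1)}\ge\dots\ge h_{(n)}$ be the scores at the global maximizer $x$, and put $\Lambda=h_{(p-k+1)}-h_{(p+k)}$. There are an event $\mathcal H$ of probability $1-O(1/n)$, on which the instance is $(\ln n)$-regular, and a deterministic number*
$$\xi=\big(o(1)+O(m_0^{-1/2})\big)\sqrt m/n,$$
*such that $\mathbb E[(\Lambda-6\xi)_+\mathbf 1_{\mathcal H}]=O(k/n)$.*

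**Proof.** Put $u=\ln n$. Let $\mathcal H$ be the event that the instance is $u$-regular, that $\|h(0)\|^2\le Cn$, and that all entries of $M(0)$ are at most $C\sqrt{\ln n}/n$ in absolute value.

The first condition fails with probability $O(1/n)$, by (12). For the second, use (4) and the fact that the $\partial_iF(0)$ are independent sub-Gaussian variables of bounded norm. For the third, use Hoeffding's inequality.

On $\mathcal H$, Lemma 1(ii) and (4) give $\|h(x)\|^2\le Cn$. Thus $h_{(p-k+1)}$ and $h_{(p+k)}$ lie in a fixed bounded interval $I$. The formula for the third derivative also gives $|M_{ii'}(x)-M_{ii'}(0)|\le C\|Wx\|/n^2$. So all entries of $M(x)$ are bounded in absolute value by
$$\zeta=C\big(\sqrt{\ln n}+\sqrt{m/n}\big)/n.$$

*Removing one column.* Let $y^i$ maximize $F$ over the points of $\mathcal X$ whose $i$th coordinate is zero. If $x_i=0$, then $y^i=x$. Otherwise write $y^i-x=d-e_i$, where $d$ has sum one and support $D\not\ni i$.

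Some $i'\in E\cup\{\ell\}$ has $x_{i'}=0$, and this index satisfies $\mu_{i'}\le S(E)$. Expand both sides of $F(y^i)\ge F(x-e_i+e_{i'})$ at $x$. With $w=\sigma(D)$, (5) gives
$$S(D)\le3S(E)+O(\varepsilon)w^2/n+\zeta(|D|+1).$$
By Lemma 3(i), it follows that $|D|\le Kw=O(u+n\zeta)$.

Lemma 1(ii) now shows that, on $\mathcal H$,
$$\|h(y^i)-h(x)\|_\infty\le\xi\quad\text{for all }i,$$
where $\xi=O(\zeta(u+n\zeta))$. Since $n\xi=O(\ln^{3/2}n+\sqrt{m/n}\,\ln n+m/n)$, this number has the stated size.

*Counting.* Let $s_{(t)}$ be the $t$th largest of the scores $h_{i'}(y^i)$, $i'\ne i$. Define
$$J_i=I\cap\big(s_{(p+k)}+2\xi,\ s_{(p-k)}-2\xi\big).$$
This interval may be empty, and it does not depend on column $i$. Lemma 2(ii) gives $\mathbb P(h_i(y^i)\in J_i)\ge c\,\mathbb E|J_i|$.

On $\mathcal H$ we have $h_{(t+1)}-\xi\le s_{(t)}\le h_{(t)}+\xi$. Hence $|J_i|\ge\Lambda-6\xi$. Moreover, $h_i(y^i)\in J_i$ implies $h_{(p+k+1)}<h_i(x)<h_{(p-k)}$, which holds for at most $2k$ indices. Summing over $i$ gives
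$$cn\,\mathbb E[(\Lambda-6\xi)_+\mathbf 1_{\mathcal H}]\le2k+n\,(1-\mathbb P(\mathcal H))=O(k).\qquad\square$$

**Theorem 4** *Consider a random instance with $\ln^4n\le m\le n^2/m_0$, and fix $\tau>0$. With probability at least $1-C\tau-o(1)$ as $n\to\infty$, every separate-ratio certificate has at least $2^{\tau\sqrt m}$ sets. Here $C$ does not depend on $\tau$.*

**Proof.** Put $k=\lceil10\tau\sqrt m\rceil$. We may assume that $\tau$ is small enough that $k\le\delta n/2$. We show that a small cover has a member containing four nearly optimal points that form a parallelogram. Different ratios prefer different diagonals of it, and this forces $R(X)>f^*$.

*Step 1: the gain on a parallelogram.* Call $d,d'\in\{0,\pm1\}^n$ *admissible* if their supports are disjoint, each has size at least $k/20$, and together they have size at most $2k$. For such a pair, consider the four events
$$\beta_j\cdot d\ge c\sqrt k,\qquad\beta_j\cdot d'\ge c\sqrt k,\qquad\alpha_j\cdot d\le0,\qquad\alpha_j\cdot d'\le0.$$
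They are independent. By symmetry and the Paley–Zygmund inequality, each has probability bounded below. When all four occur, (3) gives $D^2r_j[d,d']\ge ck/n^2$ throughout $Z$.

By Chernoff's bound, this happens for at least $cm$ ratios, except with probability $e^{-cm}$. There are at most $(4n+1)^{2k}=e^{o(m)}$ admissible pairs. So with probability $1-o(1)$ the conclusion holds for all of them.

Suppose that $X$ contains $y^1$, $y^2=y^1+d+d'$, $y^3=y^1+d$ and $y^4=y^1+d'$ for an admissible pair. Let $\theta_j$ be uniform on $\{y^1,y^2\}$ or on $\{y^3,y^4\}$, whichever is better for $r_j$. These distributions have a common mean. Therefore

$$R(X)\ge\frac14\sum_{s=1}^4f(y^s)+\frac14\sum_j\big|r_j(y^1)+r_j(y^2)-r_j(y^3)-r_j(y^4)\big|\ge\frac14\sum_{s=1}^4f(y^s)+\frac{c_3mk}{n^2},\tag{14}$$

where $c_3=c_3(\kappa,\delta)>0$. The last step integrates $D^2r_j[d,d']$ over the parallelogram.

*Step 2: nearly optimal points.* For large $m_0$ and $n$, the number $\xi$ in Lemma 4 satisfies $6\xi\le c_3\sqrt m/(16n)$. By Markov's inequality, with probability $1-O(\tau)-o(1)$, the event $\mathcal H$ holds and $\Lambda\le c_3\sqrt m/(8n)$.

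Order the indices by their scores at the global maximizer $x$. Let $\mathcal Y$ consist of the points that select the first $p-k$ indices and exactly $k$ of the next $2k$. For $y\in\mathcal Y$, the support $D$ of $y-x$ has $S(D)\le S(E)+2k\Lambda$. Lemma 1(i), Lemma 3(i) and $(\ln n)$-regularity give
$$F(x)-F(y)\le\frac{2\sigma(D)^2}n\le\frac{2\ln^2n}n+4k\Lambda<\frac{c_3k\sqrt m}n$$
for large $n$. Equivalently,

$$f(y)>f^*-c_3mk/n^2\qquad(y\in\mathcal Y).\tag{15}$$

*Step 3: finding a parallelogram.* Suppose that fewer than $2^{\tau\sqrt m}\le2^{k/10}$ sets cover $\mathcal X$. Since $|\mathcal Y|=\binom{2k}k$, for large $k$ some member $X$ contains at least $2^{1.8k}$ points of $\mathcal Y$.

Ordered pairs of these points have at most $3^{2k}<2^{3.17k}$ different sums. Some sum is therefore attained by at least $2^{0.43k}$ pairs. Fix one such pair $(y^1,y^2)$.

A Hamming ball of radius $k/20$ in $\{0,1\}^{2k}$ has at most $2^{0.34k}$ points. Hence there is another pair $(y^3,y^4)$ with the same sum, in which $y^3$ is farther than $k/20$ from both $y^1$ and $y^2$.

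The vectors $d=y^3-y^1$ and $d'=y^2-y^3$ have disjoint supports, because all four points are binary and $y^1+y^2=y^3+y^4$. They are therefore admissible. Now (14) and (15) give $R(X)>f^*$, so the cover is not a certificate. □

For $m$ of order $n^2$ in this range, the bound is $2^{\Omega(n)}$. Theorem 1 solves the same instances in expected polynomial time.

## 5. Concluding Remarks

Random cardinality constrained problems with many ratios are easy in the model studied here, but no formulation that treats the ratios separately can exploit this. The nonlinear parts of different ratios largely cancel in their sum. Separate convexification loses this cancellation, while the spectral bounds in Algorithm 1 retain it. This suggests that exact methods should include bounds on the sum as a whole. It also suggests that long solution times on such test instances are not evidence of intrinsic hardness.

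The constants have not been optimized, and no claim is made about practical running times. The proofs use continuous positive coefficients. They do not cover integer data from a fixed range, coefficients of both signs, cardinalities $p=o(n)$, or $m>n^2/m_0$. It also remains open whether Theorem 2 holds for small $m$, such as $m=2$.
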